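# Optimal Stochastic Approximate Gradient Methods via Surrogate Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex expectation $F(\theta)=\mathbb E[f(\theta;\xi)]$ when $\xi\in\mathbb R^r$ has density proportional to $e^{-V}$ and only $\nabla_\theta f$ and $\nabla V$ can be evaluated. With $N$ evaluations, the stochastic approximate gradient descent of Qiu and Wang guarantees an error of $\mathcal O(N^{-1/4})$, and stochastic gradient descent with perfect samples guarantees $\mathcal O(N^{-1/2})$. Under the hypotheses of Qiu and Wang we obtain $\mathcal O(N^{-3/2-5/r})$, and we prove that this rate is optimal. More generally, for fixed $r$ we determine the minimax error as a function of the two evaluation budgets and the smoothness of the model, both for a fixed parameter dimension and uniformly over it. The bounds match up to constants, except for a squared logarithm in one borderline case.

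## 1 Introduction

Stochastic gradient descent (SGD, Robbins and Monro 1951) is the standard method for minimizing $F(\theta)=\mathbb E[f(\theta;\xi)]$ over $\theta\in\Theta\subset\mathbb R^p$. Each update draws $\xi\in\mathbb R^r$ from its distribution $\pi$ and evaluates $G(\theta;\xi)=\nabla_\theta f(\theta;\xi)$. For convex $F$, the error after $T$ updates is $\mathcal O(1/\sqrt T)$.

In latent variable models, however, $\pi\propto e^{-V}$ cannot be sampled directly. For this situation Qiu and Wang (2020) proposed the stochastic approximate gradient descent (SAGD), which runs a Langevin chain driven by $\nabla V$ inside each update. Their main result, Theorem 3, recovers the rate $\mathcal O(1/\sqrt T)$, but update $t$ takes order $t$ Langevin steps. Accuracy $\varepsilon$ therefore costs order $\varepsilon^{-4}$ evaluations of each of $G$ and $\nabla V$.

In this article we determine how many evaluations are necessary. We replace the chain by a surrogate of $V$ that is built from gradients and corrected by random weights. Suppose that $V$ and $G$ have $k\ge2$ and $s\ge0$ derivatives in $\xi$, and put $\kappa=\min\{k/r,\,k-1\}$. Allow $N$ evaluations of $G$ and $M$ evaluations of $\nabla V$. Our contributions are the following.

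- We show that $m$ gradients determine $V$ to accuracy $m^{-\kappa}$, and that one more gradient estimates the residual without bias. For $r\ge2$ this is the accuracy available from function values.
- Uniformly in $p$, the minimax error has order $N^{-1/2}+M^{-1/2-\kappa}$. Under the hypotheses of Qiu and Wang, their rate $\mathcal O(1/\sqrt T)$ thus needs only $T^\eta$ evaluations of $\nabla V$ in total, for any fixed $\eta>0$, in place of $T^2$.
- For fixed $p$, the minimax error has order $N^{-1/2-s/r}+M^{-1/2-\kappa}$. Neither smoothness in $\theta$ nor strong convexity is required, and $\pi$ may depend on $\theta$. Under the hypotheses of Qiu and Wang, the cost $\varepsilon^{-4}$ becomes $\Theta(\varepsilon^{-2r/(3r+10)})$.

When $r=k=2$, the upper bounds involving $\kappa$ carry an extra squared logarithm. We count evaluations and not arithmetic operations, and our constants can grow exponentially or faster in $r$.

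**Notation:** The symbol $\|\cdot\|$ is the Euclidean or operator norm, $w(x)=1+\|x\|$, and $\mathcal P_\Theta$ is the projection onto $\Theta$. We write $F^*=F(\theta^*)=\min_\Theta F$. Positive constants $C,c,m_0$ depend only on the parameters $(r,k,s,a,b,B,\mu)$ of Assumptions 1 and 2, which the algorithms may use. The values of $C$ and $c$ may change between lines. Define

$$
\Delta(m)=\begin{cases}m^{-1}\log^2(em),& r=k=2,\\ m^{-\kappa},&\text{otherwise,}\end{cases}
\qquad
\mathcal E(n,m)=n^{-1/2-s/r}+m^{-1/2}\Delta(m).
$$

## 2 Related Work

Optimization with Langevin samples was also analyzed by De Bortoli et al. (2021), who allow $\pi$ to depend on $\theta$. The cost of dependent or biased samples can be reduced by ergodic mirror descent (Duchi et al. 2012) and by multilevel estimators (Hu, Chen, and He 2021). Gradient-only samplers now have polylogarithmic cost in the accuracy under log-concavity or isoperimetry (Chen et al. 2026a; 2026b). For strongly log-concave targets in fixed dimension they can be exact (Ou and Wang 2026). Inserted into SGD, these tools give at best the worst-case rate $N^{-1/2}$, with at least one evaluation of $\nabla V$ per update. We improve both quantities without log-concavity, although the samplers of Chen et al. scale far better in $r$.

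For a single integral, the rate $N^{-1/2-s/r}$ is classical (Bakhvalov 1959; Novak 1988). We borrow from that theory the use of interpolants as control variates and of random bumps for lower bounds. Holzmüller and Bach (2025) study surrogates and minimax rates for Gibbs distributions on a cube, using *values* of $V$. Control functionals (Oates, Girolami, and Chopin 2017) use $\nabla V$ to integrate faster than Monte Carlo. In optimization, Amici, Shashaani, and Jain (2026) gain from stratification, and a recent gradient-reuse method (arXiv:2612.30759) attains the optimal exponent associated with Lipschitz integrands. Our results cover every integer order of smoothness, nonsmooth convex objectives, and a distribution known only through $\nabla V$.

Several of our tools have precedents. Estimating an exponential by products of unbiased estimates comes from exact simulation (Beskos, Papaspiliopoulos, and Roberts 2006), and Chen et al. (2026a) apply it to line integrals of $\nabla V$. Sampling one term of a telescoping sum follows Rhee and Glynn (2015). Shallow cuts go back to Nemirovski and Yudin (1983). Ou and Wang (2026) amortize the cost of noisy cuts by comparing volumes with sublevel sets, for smooth strongly convex functions and a prescribed failure probability. Our Lemma 3 uses the same principle, and Lemma 4 adds a step that controls the *expected* error without a logarithmic loss.

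## 3 The Surrogate Potential

This section constructs the gradient estimators. The potential is normalized so that $V(0)=0$.

**Assumption 1.** $V\in C^k(\mathbb R^r)$ for an integer $k\ge2$. There are $a,b,B,\mu>0$ such that $V(x)\ge a\|x\|-b$ and $\|\nabla^iV(x)\|\le Bw(x)^\mu$ for all $x$ and $1\le i\le k$.

Since $V\le C$ on the unit ball, we have $\pi(x)\le Ce^{-a\|x\|}$. Hence each moment of $\pi$ is bounded uniformly over the class.

Interpolating $\nabla V$ on a grid of $m$ points and then integrating gives an error bound of $m^{-(k-1)/r}$, which loses one derivative. We instead join each point to the origin through a dyadic tree. Long edges are few, so they can be integrated very accurately. Short edges are numerous, but each needs few nodes. For $r\ge2$ this allocation recovers the lost derivative.

**Theorem 1.** *Let Assumption 1 hold and $m\ge m_0$. From at most $m$ evaluations of $\nabla V$ one can construct a nonrandom density $q$ and a random weight $R(x)$, each draw of which costs $r$ further evaluations. For some $\epsilon_m\le\min\{1/2,Cm^{-\kappa/2}\}$ they satisfy the following.*

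*(a) $q\le(1+\epsilon_m)\pi$, and $|R(x)|\le Cw(x)^c\Delta(m)$ whenever $q(x)>0$.*

*(b) There is a nonrandom $\zeta$ with $|\zeta-1|\le\epsilon_m$ such that, for $X\sim q$ and every measurable $\varphi:\mathbb R^r\to\mathbb R^p$ with $\|\varphi\|\le Bw^\mu$,*

$$
\big\|\mathbb E[\varphi(X)\{1+R(X)\}]-\zeta\,\mathbb E_\pi\varphi\big\|\le C\Delta(m)/m .
$$

The unknown factor $\zeta$ is a ratio of normalizing constants. It does not change the direction of a gradient, so we never estimate it. Smoothness of the integrand gives a further gain.

**Assumption 2.** $G$ is measurable. For an integer $s\ge0$, we have $\|\nabla_x^iG(\theta;x)\|\le Bw(x)^\mu$ for all $\theta,x$ and $0\le i\le s$, with $G(\theta;\cdot)\in C^s$ if $s\ge1$.

Put $g(\theta)=\mathbb E_\pi G(\theta;\xi)$. Then $\|g\|\le L$ for a constant $L$ that depends only on the class parameters.

**Theorem 2.** *Let Assumptions 1 and 2 hold, $n\ge1$ and $m\ge m_0$. For each $\theta$, at most $2n$ evaluations of $G$ and $(r+1)m$ evaluations of $\nabla V$ yield an estimator $\tilde g(\theta)$ with*

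$$
\big(\mathbb E\|\tilde g(\theta)-\zeta g(\theta)\|^2\big)^{1/2}\le C\,\mathcal E(n,m).
$$

## 4 Optimal Stochastic Approximate Gradient Methods

We now use these estimators for optimization.

**Assumption 3.** $\Theta$ is compact and convex with diameter $D$, and $F(\theta')\ge F(\theta)+\langle g(\theta),\theta'-\theta\rangle$ for all $\theta,\theta'\in\Theta$.

This allows $G$ to be a subgradient. Algorithm 1 keeps the outer loop of SAGD and replaces its inner loop by one weighted draw.

> **Algorithm 1: Surrogate SAGD**
>
> **Input:** number of updates $T$, budget $M$, step size $\alpha$, initial value $\theta_1\in\Theta$.
>
> 1. Construct $q$ and $R$ with $m=\lfloor M/2\rfloor$. Set $\lambda=\min\{1,M/(4rT)\}$.
> 2. For $t=1,\dots,T$:
>    - Draw $X_t\sim q$ and $\chi_t\sim\mathrm{Bernoulli}(\lambda)$ independently.
>    - If $r\sum_{i\le t}\chi_i>M/2$, stop and return $\theta_1$.
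>    - Set $\tilde g_t=G(\theta_t;X_t)\{1+\chi_tR(X_t)/\lambda\}$, drawing $R$ only if $\chi_t=1$.
>    - Set $\theta_{t+1}=\mathcal P_\Theta(\theta_t-\alpha\tilde g_t)$.
> 3. Return $\hat\theta=T^{-1}\sum_{t=1}^T\theta_t$.

**Theorem 3.** *Let Assumptions 1–3 hold, where $s=0$ suffices. Let $\sigma^2=\sup_\theta\mathbb E_\pi\|G(\theta;\xi)\|^2$ and $M\ge2m_0$. Algorithm 1 makes at most $T$ evaluations of $G$ and $M$ of $\nabla V$. With the step size given in the proof,*

$$
\mathbb E F(\hat\theta)-F^*\le\frac{(\sigma+CM^{-\kappa/2})D}{\sqrt T}+\frac{CD\,\Delta(M)}{\sqrt M}.
$$

A sublinear budget $M$ therefore gives $(\sigma+o(1))D/\sqrt T$. This is the usual bound for SGD with perfect samples, including its constant.

For fixed $p$ we obtain a faster rate by using the estimator of Theorem 2 to cut the feasible set. The following is our main result.

**Theorem 4.** *Let Assumptions 1–3 hold. For all $N,M\ge1$, there is an algorithm that makes at most $N$ evaluations of $G$ and $M$ of $\nabla V$ and returns $\hat\theta\in\Theta$ with*

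$$
\mathbb E F(\hat\theta)-F^*\le Cp^cD\,\big\{N^{-1/2-s/r}+M^{-1/2}\Delta(M)\big\}.
$$

*The same holds if $g(\theta)=\mathbb E_{\pi_\theta}G(\theta;\xi)$, where $\pi_\theta\propto e^{-V_\theta}$ and the potentials $V_\theta$ satisfy Assumption 1 with common constants.*

To state the converse, let $\Theta$ be the unit ball of $\mathbb R^p$. Let $\mathcal R_p(N,M)$ be the infimum, over adaptive randomized algorithms with these budgets, of the worst expected error under Assumptions 1–3.

**Theorem 5.** *Suppose that $a\le1$, $b\ge1$, $B\ge2$ and $\mu\ge1$. Then*

$$
\mathcal R_p(N,M)\ge C^{-1}\big(N^{-1/2-s/r}+M^{-1/2-\kappa}\big)\quad\text{for every }p,
$$

$$
\sup_p\mathcal R_p(N,M)\ge C^{-1}\big(N^{-1/2}+M^{-1/2-\kappa}\big).
$$

The restrictions on the constants ensure that the class contains small perturbations of the standard normal distribution. Theorems 3 and 4 are thus optimal in both budgets, apart from the logarithm when $r=k=2$.

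We next specialize to the setting of Qiu and Wang. They assume that $V$ is infinitely differentiable, bounded below and dissipative, with a bounded Hessian and derivatives of polynomial growth. They also require $r+5$ derivatives of the integrand, with polynomial growth uniformly in $\theta$. This last condition is written for $f$, but their proof applies it to $\nabla_\theta f$, and we read it that way.

**Corollary 1.** *Under the hypotheses of Theorem 3 of Qiu and Wang (2020), a total of $N$ evaluations of $G$ and $\nabla V$ suffices for $\mathbb E F(\hat\theta)-F^*=\mathcal O(N^{-3/2-5/r})$. No algorithm has a better worst-case order under those hypotheses.*

The estimator also applies to smooth nonconvex objectives, for which Qiu and Wang prove $\liminf_t\mathbb E\|g(\theta_t)\|^2=0$.

**Theorem 6.** *Let Assumptions 1 and 2 hold with $\Theta=\mathbb R^p$ and $k\ge s+1$. Suppose that $F$ is bounded below and that $g=\nabla F$ is $L_1$-Lipschitz. Then $N$ evaluations in total suffice for*

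$$
\mathbb E\|g(\hat\theta)\|^2=\mathcal O\big(N^{-(r+2s)/(2r+2s)}\big).
$$

*The implied constant depends only on the class parameters, $L_1$ and $F(\theta_1)-\inf F$.*

We do not claim that this last rate is optimal.

## 5 Applications: EM Algorithm and Marginal Likelihood

### EM Algorithm

Let $\mathcal L(\theta;u)$ be the complete log-likelihood of a model with latent variable $u\in\mathbb R^r$. The M-step at $\theta'$ is our problem with $f=-\mathcal L$ and $V(u)=\mathcal L(\theta';0)-\mathcal L(\theta';u)$. The potential is fixed during the step, so Algorithm 1 builds only one surrogate. If Assumptions 1–3 hold for all $k$ and $s$, Theorem 4 solves the step to accuracy $\varepsilon$ with $\mathcal O(\varepsilon^{-\eta})$ evaluations, for every fixed $\eta>0$.

### Marginal Likelihood

One can also minimize $F(\theta)=-\log\int e^{\mathcal L(\theta;u)}\,du$ directly. When differentiation under the integral is valid, $\nabla F(\theta)=-\mathbb E_{\pi_\theta}\nabla_\theta\mathcal L$, where $\pi_\theta$ is the posterior of $u$. For convex $F$, and under our assumptions on $V_\theta$ and $G$, the second part of Theorem 4 gives error $\mathcal O(\mathcal E(N,M))$ with no outer EM loop.

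## 6 Conclusion

We have determined the evaluation complexity of the convex problem that SAGD was designed to solve, for a fixed latent dimension. Uniformly in $p$, the intractability of $\pi$ adds only a lower-order cost to SGD. For fixed $p$, optimization attains the optimal rate for computing a single integral.

Two questions remain open here. One is the correct power of the logarithm when $r=k=2$. The other is the sharp dependence on $p$ and $r$, including the transition between Theorems 3 and 4.

## Appendix

### A.1 Technical Lemmas

The first two lemmas concern approximation.

**Lemma 1.** *Let $Q$ be a cube of side $h$ and dimension at most $r$. Let $\varphi\in C^j(Q;\mathbb R^p)$ with $1\le j\le\max\{k,s\}$ and $\|\nabla^j\varphi\|\le H$. Tensor polynomial interpolation at a fixed pattern of $j$ nodes per coordinate has uniform error at most $CHh^j$.*

**Lemma 2.** *Let $U\in C^k([0,1]^r)$ with $U(0)=0$ and $\|\nabla^kU\|\le H$, and let $m\ge C$. Then $m$ evaluations of $\nabla U$ at fixed points determine a function $\hat U$ with the following property. For each $x\in[0,1)^r$, one more evaluation gives a random variable $Y$ such that*

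$$
\mathbb EY=U(x)-\hat U(x),\qquad |Y|\le CH\Delta(m).
$$

For the next two lemmas, let Assumption 3 hold with $D=1$ and $\|g\|\le1$. Passing to the affine hull, we may assume that $\Theta$ has nonempty interior. Define

$$
\Theta_\eta=\{\theta\in\Theta:F(\theta)\le F^*+\eta\},\qquad A=400p^4,\qquad P=(p+1)(1+\lfloor6p\log A\rfloor).
$$

Contracting toward $\theta^*$ and using convexity gives

$$
\operatorname{vol}\Theta_{t\eta}\le t^p\operatorname{vol}\Theta_\eta\qquad(t\ge1).\tag{1}
$$

Call a convex body $K\subset\Theta$ *$\eta$-tight* if $\Theta_\eta\subset K$ and $\operatorname{vol}K\le A^p\operatorname{vol}\Theta_\eta$. A *query* at $\theta$ returns a vector $v$. Its *error* is $\|v-\zeta g(\theta)\|$, where the unknown factor $\zeta\in[1/2,2]$ may differ between queries.

**Lemma 3.** *Given $\eta>0$ and a convex body $K\subset\Theta$, there is a procedure that makes at most $P$ queries and returns a point $y\in\Theta$ and a convex body $K'\subset K$. If $K$ is $\eta$-tight and all errors are at most $\eta$, then $y\in\Theta_{50p^2\eta}$ and $K'$ is $(\eta/2)$-tight.*

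**Lemma 4.** *Let $I\ge1$. Suppose that, for $0\le l<I$, a query of level $l$ has root mean square error at most $2^{-I+l/4}$, conditionally on the past. With at most $P+l+1$ queries of each level $l$, one can find $\hat\theta\in\Theta$ such that*

$$
\mathbb EF(\hat\theta)-F^*\le8P(50p^2+8)\,2^{-I}.
$$

### A.2 Proof of Lemma 1

Interpolation reproduces the Taylor polynomial of degree $j-1$ at a corner of $Q$, and the Taylor remainder is at most $CHh^j$. The sum of the absolute values of the Lagrange basis functions is bounded independently of $h$ and $p$. Hence the interpolant of the remainder is also at most $CHh^j$. ∎

### A.3 Proof of Lemma 2

If $r=1$, interpolate $U'$ on $\lfloor m/(k-1)\rfloor$ equal intervals. By Lemma 1, the interpolant $\hat\psi$ has error at most $CHm^{-(k-1)}$. Take $\hat U(x)=\int_0^x\hat\psi$ and $Y=x\,(U'-\hat\psi)(tx)$, with $t$ uniform on $[0,1]$.

Now let $r\ge2$, so that $\kappa=k/r$. Put $\beta=\{r+k/(k-1)\}/2$. Then

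$$
k/(k-1)\le\beta\le r,
$$

and both inequalities are strict unless $r=k=2$.

Fix $J\ge1$. Define $x_j=2^{-j}\lfloor2^jx\rfloor$ coordinatewise for $0\le j\le J$, and set $x_{J+1}=x$. With $v_j=x_j-x_{j-1}$, let

$$
\psi_j(t)=\langle\nabla U(x_{j-1}+tv_j),v_j\rangle .
$$

Since $x_0=0$, we have $U(x)=\sum_{j=1}^{J+1}\int_0^1\psi_j$.

For $j\le J$, the point $x_j$ determines $x_{j-1}$. Thus at most $2^{jr}$ functions $\psi_j$ occur as $x$ varies. Each satisfies $|\psi_j^{(k-1)}|\le H\|v_j\|^k\le CH2^{-jk}$. Interpolate each of them on $\lceil2^{\beta(J-j)}\rceil$ equal intervals, with $k-1$ nodes per interval. Lemma 1 gives

$$
|\psi_j-\hat\psi_j|\le CHd_j,\qquad d_j=2^{-Jk}\,2^{-(J-j)\{\beta(k-1)-k\}}.
$$

For the last edge, interpolate $\nabla U$ on every dyadic cube of side $2^{-J}$, with error at most $CH2^{-J(k-1)}$. Substitute this interpolant for $\nabla U$ to define $\hat\psi_{J+1}$. Since $\|v_{J+1}\|\le\sqrt r\,2^{-J}$, the same error bound holds with $d_{J+1}=2^{-Jk}$.

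Set $\hat U(x)=\sum_j\int_0^1\hat\psi_j$ and $d=\sum_jd_j$. Draw $j$ with probability $d_j/d$, draw $t$ uniformly from $[0,1]$, and put

$$
Y=(d/d_j)\{\psi_j(t)-\hat\psi_j(t)\}.
$$

Then $\mathbb EY=U(x)-\hat U(x)$ and $|Y|\le CHd$.

The construction takes at most $C2^{Jr}\sum_{j=1}^J2^{-(r-\beta)(J-j)}$ evaluations. Unless $r=k=2$, this is at most $C2^{Jr}$, and $d\le C2^{-Jk}$. If $r=k=2$, it is at most $CJ4^J$, and $d=(J+1)4^{-J}$. In either case, the largest $J$ whose cost bound does not exceed $m$ gives $d\le C\Delta(m)$. ∎

### A.4 Proof of Lemma 3

We use three classical facts about a convex body $K\subset\mathbb R^p$ with centroid $\bar y$.

1. Every halfspace containing $\bar y$ contains at least $1/e$ of the volume of $K$ (Grünbaum 1960).
2. We have $\bar y-K\subset p(K-\bar y)$ (Minkowski and Radon).
3. A simplex of maximal volume in $K$ has volume at least $p^{-p}\operatorname{vol}K$. Indeed, maximality bounds each barycentric coordinate of a point of $K$ by $1$, so $K$ lies in a homothetic copy of the simplex with ratio $-p$.

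**Procedure.** In each round, let $\nu_0,\dots,\nu_p$ be the vertices of a maximal simplex in the current $K$. Query the points $y_j=\bar y+(\nu_j-\bar y)/(4p)$, obtaining vectors $v_j$, and set

$$
h_j=\max_{y\in K}\langle v_j,y-\bar y\rangle .
$$

If all $h_j<12p\eta$, return $y_0$ and $K$. Otherwise choose $j$ with $h_j\ge12p\eta$ and replace $K$ by

$$
K\cap\{y:\langle v_j,y-y_j\rangle\le3\eta\}.
$$

This set contains a neighborhood of $y_j$ in $K$, so it is a convex body whatever the errors are. If $P/(p+1)$ rounds pass without a return, return the current $K$ and any point of it.

From now on, assume that the initial $K$ is $\eta$-tight and all errors are at most $\eta$.

**Cuts preserve $\Theta_\eta$.** For $y\in\Theta_\eta$,

$$
\langle v_j,y-y_j\rangle\le\zeta\{F(y)-F(y_j)\}+\eta\le3\eta .
$$

**Cuts reduce the volume.** We have $\langle v_j,y_j-\bar y\rangle+3\eta\le h_j/(2p)$. A cut therefore removes every $y\in K$ with $\langle v_j,y-\bar y\rangle>h_j/(2p)$. This region contains the image of $\{y\in K:\langle v_j,y-\bar y\rangle>0\}$ under contraction by the factor $1-1/(2p)$ toward a point attaining $h_j$. By fact 1, the fraction removed is at least $(1-1/(2p))^p/e>1/6$. Tightness allows at most $6p\log A$ such cuts, so the procedure ends with all $h_j<12p\eta$.

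**The output is accurate and tight.** In the last round $\theta^*\in K$, and fact 2 gives

$$
\zeta\{F(y_j)-F^*\}\le\langle v_j,y_j-\theta^*\rangle+\eta\le(p+1)h_j+\eta\le25p^2\eta .
$$

Thus the convex hull of $y_0,\dots,y_p$ lies in $\Theta_{50p^2\eta}$. By fact 3 and (1),

$$
\operatorname{vol}K\le(4p^2)^p\operatorname{vol}\Theta_{50p^2\eta}\le A^p\operatorname{vol}\Theta_{\eta/2}.
$$

Since also $\Theta_{\eta/2}\subset K$, the returned body is $(\eta/2)$-tight. ∎

### A.5 Proof of Lemma 4

**Generating candidates.** The body $\Theta=\Theta_1$ is $(1/2)$-tight by (1). Starting from it, apply Lemma 3 successively in phases $i=1,\dots,I$, with $\eta=2^{-i}$ and queries of level $I-i$. Call the returned points $y^{(i)}$, and choose $y^{(0)}\in\Theta$ arbitrarily.

Let $\tau\in\{0,\dots,I\}$ be the largest index such that, in every phase $i\le\tau$, all errors are at most $2^{-i}$. Lemma 3 gives

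$$
F(y^{(\tau)})-F^*\le50p^2\,2^{-\tau},
$$

which also holds when $\tau=0$. By Markov's inequality for the squared errors, phase $i$ contains an error above $2^{-i}$ with probability at most $P\,2^{-3(I-i)/2}$. Hence

$$
\mathbb E\,2^{-\tau}\le2^{-I}+P\sum_{i=1}^I2^{-(i-1)}2^{-3(I-i)/2}\le8P\,2^{-I}.\tag{2}
$$

**Combining candidates.** We observe neither $\tau$ nor the values of $F$, so we combine the candidates by line searches after all phases have finished. Put $z_0=y^{(0)}$. For $i=1,\dots,I$, bisect the segment $[z_{i-1},y^{(i)}]$ a total of $i$ times. At step $j=0,\dots,i-1$, query the current midpoint $x$ at level $I-i+j$, and keep a half on which $\langle v,y-x\rangle\le0$. Let $z_i$ be any point of the final segment, and return $\hat\theta=z_I$. These searches make $l+1$ queries of level $l$.

Let $\delta_{ij}$ be the error at step $j$ of search $i$. A discarded point $y$ satisfies $\langle v,y-x\rangle\ge0$ and $\|y-x\|\le2^{-j-1}$. Since $\zeta\ge1/2$,

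$$
F(y)\ge F(x)+\langle g(x),y-x\rangle\ge F(x)-2^{-j}\delta_{ij}.
$$

The midpoint is retained, so the minimum over the segment rises by at most $2^{-j}\delta_{ij}$. The final segment has length at most $2^{-i}$ and $F$ is $1$-Lipschitz. Therefore

$$
F(z_i)\le\min\{F(z_{i-1}),F(y^{(i)})\}+\rho_i,\qquad \rho_i=2^{-i}+\sum_{j<i}2^{-j}\delta_{ij}.
$$

Conditionally on the whole candidate stage, $\delta_{ij}$ has mean at most $2^{-i+j/4}$, and so $\rho_i$ has mean at most $4\cdot2^{-i}$. Iterating the last display gives

$$
F(z_I)\le F(y^{(\tau)})+\sum_{i\ge\max\{\tau,1\}}\rho_i .
$$

The conditional expected error is thus at most $(50p^2+8)2^{-\tau}$, and (2) completes the proof. ∎

### A.6 Proof of Theorem 1

Let $\ell(x)=1+\lfloor\|x\|_\infty\rfloor\le w(x)$ and $\Lambda=\{x:\ell(x)\le\lceil\log^2m\rceil\}$. For each $1\le\ell\le\lceil\log^2m\rceil$ and each diagonal sign matrix $O$, apply Lemma 2 to $U(u)=V(\ell Ou)$ with budget

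$$
m_\ell=\lfloor m/(2^{r+1}\ell^2)\rfloor .
$$

These budgets are admissible for $m\ge m_0$, and their total is at most $m$. Moreover, $H\le C\ell^{k+\mu}$ and $\Delta(m_\ell)\le C\ell^{2\kappa}\Delta(m)$.

For $x\in\Lambda$, take $\ell=\ell(x)$ and choose $O$ by a fixed rule so that $Ox\ge0$. Define $\hat V(x)=\hat U(Ox/\ell)$ and $W=V-\hat V$. One evaluation of $\nabla V$ gives a variable $Y$ with $\mathbb EY=W(x)$ and

$$
|Y|\le\delta(x):=C\ell(x)^{k+\mu+2\kappa}\Delta(m).
$$

In particular $|W|\le\delta$. After increasing $m_0$, we have $\delta\le m^{-\kappa/2}\le1$ on $\Lambda$.

Let $q\propto e^{-\hat V}\mathbf 1_\Lambda$. Then

$$
q=\zeta e^W\pi\mathbf 1_\Lambda,\qquad \zeta^{-1}=\int_\Lambda e^W\pi .
$$

The bound $\pi(x)\le Ce^{-a\|x\|}$ shows that $\int_{\Lambda^c}w^\mu\pi$ decays faster than every power of $m$. The claims about $q$ and $|\zeta-1|$ follow.

With independent copies $Y_1,\dots,Y_r$ of $Y$, define

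$$
R(x)=\sum_{i=1}^r\frac{(-1)^i}{i!}\,Y_1\cdots Y_i .
$$

Then $|R|\le e^\delta-1\le2\delta$, which completes (a). By independence, $1+\mathbb ER(x)$ is the Taylor polynomial of degree $r$ of the exponential at $-W(x)$. Since $\Delta(m)^r\le C/m$ in all cases,

$$
|1+\mathbb ER(x)-e^{-W(x)}|\le2\delta(x)^{r+1}\le Cw(x)^c\Delta(m)/m .
$$

Multiply by $\|\varphi\|$ and integrate against $q\le2\pi$. Part (b) now follows from the identity $\int\varphi e^{-W}q=\zeta\int_\Lambda\varphi\pi$ and the tail bound. ∎

### A.7 Proof of Theorem 2

Write $G=G(\theta;\cdot)$. We first use at most $n$ evaluations to construct $\hat G$ such that $G^\circ=G-\hat G$ satisfies

$$
\|G^\circ(x)\|\le Cw(x)^c\,n^{-s/r}\quad\text{for all }x.\tag{3}
$$

If $s=0$, take $\hat G=0$. Otherwise put $n_\ell=n/(2\ell^2)$, so that $\sum_\ell n_\ell\le n$, and define $\hat G$ on each shell $\{\ell(x)=\ell\}$ as follows.

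- If $n_\ell\ge s^r$, divide $[-\ell,\ell]^r$ into $\lfloor n_\ell^{1/r}/s\rfloor^r$ equal cubes and interpolate on each. By Lemma 1, the error is at most $C\ell^{\mu+s+2s/r}n^{-s/r}$.
- If $n_\ell<s^r$, set $\hat G=0$. The error is at most $C\ell^\mu\le C\ell^{\mu+2s/r}n^{-s/r}$.

This proves (3), which also implies $\|\hat G\|\le Cw^c$.

Draw independent $X_i\sim q$ for $i\le\max\{n,m\}$, and draw $R_i=R(X_i)$ with fresh randomness for $i\le m$. With $n'=\min\{n,m\}$, set

$$
\tilde g=\int\hat Gq+\frac1n\sum_{i\le n}G^\circ(X_i)+\frac1m\sum_{i\le m}\hat G(X_i)R_i+\frac1{n'}\sum_{i\le n'}G^\circ(X_i)R_i .
$$

The integral involves only known functions, so the evaluation counts are as stated. The mean of $\tilde g$ is $\mathbb E[G(X)\{1+R(X)\}]$, which is within $C\Delta(m)/m$ of $\zeta g(\theta)$ by Theorem 1(b).

By (3) and Theorem 1(a), the three averages deviate from their means, in root mean square, by at most

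$$
Cn^{-1/2-s/r},\qquad Cm^{-1/2}\Delta(m),\qquad C(n')^{-1/2}n^{-s/r}\Delta(m).
$$

Each is at most $C\mathcal E(n,m)$, and the triangle inequality in $L^2$ gives the result. ∎

### A.8 Proof of Theorem 3

First ignore the stopping rule. Conditionally on the past, Theorem 1 shows that the mean of $\tilde g_t$ is within $C\Delta(m)/m$ of $\zeta g(\theta_t)$. It also shows that the root mean square norm of $\tilde g_t$ is at most

$$
S=\sigma\sqrt{1+\epsilon_m}+C\Delta(m)/\sqrt\lambda .
$$

Choose $\alpha=D/(S\sqrt T)$. Since the projection is nonexpansive,

$$
\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\alpha\langle\tilde g_t,\theta_t-\theta^*\rangle+\alpha^2\|\tilde g_t\|^2 .
$$

Taking expectations, summing over $t$ and using convexity, we obtain

$$
\zeta\{\mathbb EF(\hat\theta)-F^*\}\le DS/\sqrt T+CD\Delta(m)/m .
$$

The stated bound follows from $(\lambda T)^{-1}\le T^{-1}+4r/M$, $\sigma\le C$, $\zeta^{-1}\le1+2\epsilon_m$ and $\Delta(m)\le C\Delta(M)\le CM^{-\kappa/2}$.

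The stopping rule enforces the budget. It is never triggered if $\lambda=1$. Otherwise $\sum_t\chi_t$ has mean $M/(4r)$, and Chernoff's inequality bounds the probability of stopping by $e^{-M/(12r)}$. Stopping thus adds at most $LDe^{-M/(12r)}$ to the expected error, which the second term of the bound absorbs. ∎

### A.9 Proof of Theorem 4

Rescale $\theta$ by $D$ and $F$ by $LD$, so that Lemma 4 applies. Let $\gamma=1/2+\max\{s/r,\kappa\}$. For integers $n,m\ge m_0$, answer each query of level $l$ by a fresh use of Theorem 2 with

$$
n_l=\lceil n2^{-l/(4\gamma)}\rceil,\qquad m^{(l)}=\max\{m_0,\lceil m2^{-l/(4\gamma)}\rceil\}.
$$

The root mean square error is at most $C_12^{l/4}\mathcal E(n,m)$ for a constant $C_1\ge1$. When $r=k=2$, this uses $m^{(l)}\le m$ to bound the logarithm.

Let $I$ be the largest integer with $2^{-I}\ge C_1\mathcal E(n,m)$. If $I<1$, every point of $\Theta$ has error at most $2C_1\mathcal E(n,m)$. Otherwise Lemma 4 gives expected error at most $Cp^2P\,\mathcal E(n,m)$.

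Since $\mathcal E(n,m)\ge\min\{n,m\}^{-\gamma}$, we have $I\le\gamma\log_2\min\{n,m\}$. The number of evaluations of $G$ is therefore at most

$$
2\sum_{l<I}(P+l+1)n_l\le CP(n+I^2)\le C_2Pn .
$$

In the same way, the number of evaluations of $\nabla V$ is at most $C_2Pm$, after increasing $C_2$.

Take $n=\lfloor N/(C_2P)\rfloor$ and $m=\lfloor M/(C_2P)\rfloor$. If both are at least $m_0$, then $\mathcal E(n,m)\le CP^\gamma\mathcal E(N,M)$. If not, then $\mathcal E(N,M)\ge(CP)^{-\gamma}$, and any point of $\Theta$ meets the required bound. As $P\le Cp^3$, the first claim follows.

Each query builds its own surrogate, and Lemma 4 allows $\zeta$ to vary between queries. The same proof therefore applies to a family $V_\theta$. ∎

### A.10 Proof of Theorem 5

Let $n_*$ be the budget under consideration, either $N$ or $M$. Divide $[0,1]^r$ into $n=h^{-r}$ equal cubes with lower corners $x_i$, where $12n_*\le n\le Cn_*$. Fix a smooth $\psi\ge0$ with integral $1$ and compact support in $(0,1)^r$. For independent uniform signs $\omega_i$, put

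$$
\Psi(x)=\sum_i\omega_i\,\psi\{(x-x_i)/h\},\qquad\Omega=\sum_i\omega_i .
$$

Then $\int\Psi=h^r\Omega$, and $\|\nabla^j\Psi\|\le Ch^{-j}$ for $j\le\max\{k,s\}$.

**Reduction.** We use integrands $f(\theta;x)=\theta^{(1)}\varphi(x)$, where the superscript denotes the first coordinate. In each family below, one oracle does not depend on the signs. A reply of the other depends only on the sign of one cell, which is determined by the query point. Moreover, $\mathbb E_\pi\varphi=\rho\Omega$, where $\rho$ may depend on the signs but is at least a fixed number $\rho_0>0$.

Give the algorithm the sign of each cell it queries, and then further signs until exactly $n_*$ are known. Their sum $\Omega'$ satisfies $\mathbb E(\Omega')^2=n_*$, and the remaining signs are conditionally uniform. Hölder's inequality and $\mathbb E\Omega^4\le3n^2$ give $\mathbb E|\Omega|\ge\sqrt{n/3}$. The optimization error equals $\rho(|\Omega|+\hat\theta^{(1)}\Omega)$, and the factor in parentheses is nonnegative. The expected error is thus at least

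$$
\rho_0(\mathbb E|\Omega|-\mathbb E|\Omega'|)\ge\rho_0\big(\sqrt{n/3}-\sqrt{n_*}\big)\ge\rho_0\sqrt{n/12}.\tag{4}
$$

Let $\pi_0$ be the standard normal density and $c_0\in(0,1]$ a sufficiently small constant. Every potential below has the form $V=\|x\|^2/2+u$, where $u(0)=0$ and the derivatives of $u$ of orders $0,\dots,k$ are bounded by $1/2$. Such potentials satisfy Assumption 1, and each $\varphi$ below satisfies the bounds in Assumption 2.

**(i) The budget $N$.** Take $\pi=\pi_0$ and $\varphi=c_0h^s\Psi/\pi_0$. Then $\rho_0=c_0h^{s+r}$, and (4) is at least $C^{-1}N^{-1/2-s/r}$.

**(ii) The budget $M$ for $r\ge2$.** Let $e_1$ be the first coordinate vector. Take $\varphi(x)=x^{(1)}$ and

$$
\pi(x)=\pi_0(x)+c_0h^k\{\Psi(x-e_1)-\Psi(x)\}.
$$

This is a probability density, and $u=-\log(\pi/\pi_0)$ has the required bounds. The two perturbations have disjoint supports, so each value of $\nabla V$ involves at most one sign. Here $\rho_0=c_0h^{k+r}$, and (4) is at least $C^{-1}M^{-1/2-k/r}$.

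**(iii) The budget $M$ for $r=1$.** Take

$$
u(x)=-c_0h^{k-1}\int_0^x\Psi,\qquad\varphi(x)=c_0e^{x^2/2}\{\psi(x-1)-\psi(x+1)\}.
$$

Each value of $V'$ involves at most one sign. We have $u=0$ for $x\le0$ and $u=-c_0h^k\Omega$ for $x\ge1$, so

$$
\mathbb E_\pi\varphi=c_0\big(e^{c_0h^k\Omega}-1\big)\Big/\int e^{-V}.
$$

Since $|c_0h^k\Omega|\le1$, we may take $\rho_0=h^k/C$. Then (4) is at least $C^{-1}M^{-1/2-(k-1)}$.

A maximum of two numbers is at least their average, so (i)–(iii) prove the first inequality.

For the second, we use the lower bound of Nemirovski and Yudin (1983) in the form proved by Woodworth and Srebro (2017, Theorem 1 and Lemma 4). For $j\ge2$ and sufficiently large $p$, they construct a random convex $1$-Lipschitz function on the unit ball, together with a subgradient selection. With probability at least $15/16$, none of the first $j$ query points of an algorithm is $1/(2\sqrt j)$-optimal. Take $\pi=\pi_0$, let $G(\theta;x)$ be this subgradient, and regard the output as query number $j=N+1$. The expected error is at least $C^{-1}N^{-1/2}$. Combining this with (ii) and (iii) finishes the proof. ∎

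### A.11 Proof of Corollary 1

Assumptions 1(a) and 2 of Qiu and Wang give $\langle\nabla V(x),x\rangle\ge c_1\|x\|^2-c_2$ for some $c_1,c_2>0$. The radial derivative of $V$ is then at least $1$ outside a ball. Together with their polynomial growth condition, this shows that $V-V(0)$ satisfies our Assumption 1 for every $k$. Their remaining hypotheses give Assumption 2 with $s=r+5$, and Assumption 3.

Choose $k=s+1>2$, so that $\Delta(m)\le m^{-s/r}$. Theorem 4, with half of the budget for each oracle, gives the exponent $1/2+(r+5)/r=3/2+5/r$.

For the converse, use family (i) in the proof of Theorem 5. Its potential is Gaussian, and its integrands are linear in $\theta$ with $r+5$ uniformly bounded derivatives in $x$. It therefore satisfies their hypotheses with constants independent of $N$. ∎

### A.12 Proof of Theorem 6

Iterate $\theta_{t+1}=\theta_t-\alpha v_t$ with $\alpha=1/(2L_1)$, where $v_t$ is the estimator of Theorem 2 at $\theta_t$ with $m=n$. Write $g_t=g(\theta_t)$. Since $k\ge s+1$, we have $\Delta(n)\le Cn^{-s/r}$, and hence $\mathbb E\|v_t-\zeta g_t\|^2\le Cn^{-1-2s/r}$.

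Smoothness gives $F(\theta_{t+1})\le F(\theta_t)-\alpha\langle g_t,v_t\rangle+\alpha\|v_t\|^2/4$. Substitute the identity

$$
2\zeta\langle g_t,v_t\rangle=\zeta^2\|g_t\|^2+\|v_t\|^2-\|v_t-\zeta g_t\|^2
$$

and use $1/2\le\zeta\le2$ to obtain

$$
F(\theta_{t+1})\le F(\theta_t)-\tfrac{\alpha}{4}\|g_t\|^2+\alpha\|v_t-\zeta g_t\|^2 .
$$

For $\hat\theta$ drawn uniformly from $\theta_1,\dots,\theta_T$, summation yields

$$
\mathbb E\|g(\hat\theta)\|^2\le\frac{8L_1\{F(\theta_1)-\inf F\}}{T}+Cn^{-1-2s/r}.
$$

The total cost is at most $(r+3)nT$. Take $n=\max\{m_0,\lceil N^{r/(2r+2s)}\rceil\}$ and $T=\lfloor N/((r+3)n)\rfloor$. ∎
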